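# Proportionally Fair Clustering Without Condorcet Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when centroid clustering can be exactly fair. Given $n$ agents and finitely many feasible sites in a metric space, a set of $k$ centers is *proportionally fair* if no $n/k$ agents all prefer one other site. Such a clustering need not exist, and the standard counterexample is built from three agents who rank three sites cyclically. Micha and Shah proved existence on trees in which every node is feasible, and asked how far existence extends.

We show that, in the absence of ties, this three-by-three pattern is the only obstruction. More generally, suppose that ties in distance can be broken so that no three agents rank three sites cyclically. Then an exactly proportionally fair clustering exists for every $k$, even if every group of more than $n/(k+1)$ agents may deviate. In fact, for every quota $q$, there is a set of centers in which each center serves at least $q$ agents and no other site would attract $q$ agents. Given the rankings, it can be computed in polynomial time.

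For instances without ties, the condition is also necessary for these guarantees to hold in all subinstances. The proof uses only rankings, so it extends existence theorems for single-peaked and single-crossing electorates to all Condorcet domains. It rests on a decomposition theorem for these domains.

## 1 Introduction

When a clustering algorithm decides where to build public facilities or whom to appoint as representatives, its data points are people, and large groups of them have a claim to a center of their own. Chen et al. [2] formalized this claim as *proportional fairness*: with $n$ agents and $k$ centers, no group of $n/k$ agents should be able to name a site that each member prefers to all open centers.

This requirement cannot always be met. Imagine three villages and three possible sites $a,b,c$ for a clinic, ranked by distance as
$$a\succ b\succ c,\qquad b\succ c\succ a,\qquad c\succ a\succ b .$$
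Whichever site is chosen, two villages agree on a better one. If two such regions lie far apart and only three clinics can be built, then one region receives at most one clinic, and two of the six villages have a valid complaint.

Most research has therefore turned to approximation. A factor of $1+\sqrt2$ is always achievable [2], and the best possible factor is at least $2.1508$ [3]. When the agents' own locations are feasible, the best factor is exactly $2$ [4]. Much less is known about exact fairness. Micha and Shah [13] proved that it is attainable on trees in which every node is feasible. They asked about other graphs, and about trees with restricted sites.

Related results are known for elections. Greenberg and Weber [10] proved that single-peaked electorates have an equilibrium in which every elected candidate meets a fixed quota and no entrant can meet it. Demange [6] obtained stable coalition structures for intermediate preferences on a tree. Aziz et al. [1] introduced *local stability*, the ordinal form of proportional fairness, and achieved it for single-peaked and single-crossing rankings. Pierczyński and Skowron [14] achieved a lexicographic core, which also takes lower-ranked committee members into account, on a common generalization of these two domains.

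Each of these results arranges agents or sites along a line or a tree. For strict rankings, each such arrangement excludes the pattern of the three villages. Sets of rankings that exclude this pattern are called *Condorcet domains*, and the classical results of Ward [17] and Sen [16] show that majority voting has no cycles on them. They also include group-separable domains [12] and Fishburn's alternating scheme [8], and their structure can be that of an arbitrary median graph [7, 15]. Excluding the pattern thus settles the choice of one center. One might expect larger obstructions to appear as $k$ grows. We show that they do not.

### 1.1 Our Contribution

Call a profile of strict rankings *cycle-free* if it avoids the pattern above.

In Section 3, we prove that every cycle-free profile that is not unanimous contains one of two simple configurations, which we call a *swap* and a *square*.

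In Section 4, we prove the main result. For every cycle-free profile and every quota $q$, some set of centers gives each center at least $q$ agents and leaves no other site able to attract $q$ agents. This yields an exactly fair clustering for every $k$, even against groups of more than $n/(k+1)$ agents. In electoral terms, both Greenberg–Weber equilibria and locally stable committees exist on every Condorcet domain.

In Section 5, we prove the converse for instances without ties. In particular, if all subinstances of such an instance have a single center that no majority objects to, then all of them have fair clusterings for every $k$. We also show that this implication fails with ties.

In Section 6, we apply the result to trees and to $\mathbb R^t$. We answer the question of Micha and Shah about trees with restricted sites, and obtain a geometric criterion for exact fairness under the $L^2$ distance in any dimension.

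Finally, in Section 7, we show that the construction takes polynomial time when the rankings are given.

Our reductions adapt the leaf-to-root idea behind the tree results of Demange [6] and Micha and Shah [13]. The decomposition is guided by the median-graph view of Condorcet domains [7, 15] and uses a theorem of Gallai [9]. Our squares are related to the four-element maximal domains of Danilov and Koshevoy [5].

## 2 Preliminaries

Let $\mathcal N$ be a set of $n\ge1$ agents and $\mathcal M$ a finite set of $m\ge 1$ sites in a metric space with distance $d$. Agents may share a location. For $1\le k\le m$, a *$k$-clustering* is a set $X\subseteq\mathcal M$ of size $k$. We write $d(i,X)=\min_{x\in X}d(i,x)$.

▶ **Definition 1.** *A group $S\subseteq \mathcal N$ blocks $X$ if some $y\in\mathcal M$ satisfies $d(i,y)<d(i,X)$ for all $i\in S$. A $k$-clustering is proportionally fair if no group of size at least $\lceil n/k\rceil$ blocks it. It is Droop-fair if no group of size more than $n/(k+1)$ blocks it.*

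Every Droop-fair clustering is proportionally fair.

A *profile* assigns to each agent $i$ a strict linear order $\succ_i$ on $\mathcal M$. It is *consistent* with $d$ if $d(i,a)<d(i,b)$ implies $a\succ_i b$. An instance has *no ties* if no agent is equidistant from two sites. It then has only one consistent profile.

▶ **Definition 2.** *A Condorcet cycle consists of agents $i,j,\ell$ and sites $a,b,c$ such that $a\succ_i b\succ_i c$, $\;b\succ_j c\succ_j a$, and $c\succ_\ell a\succ_\ell b$. A profile is cycle-free if it contains no Condorcet cycle. An instance is cycle-free if it has a consistent cycle-free profile.*

For $X\subseteq\mathcal M$, agent $i$ *supports* $y$ if $y\succ_i x$ for all $x\in X\setminus\{y\}$. Let $v(y\mid X)$ be the number of supporters. For $y\in X$, this is the size of the cluster of $y$. For $y\notin X$, it is the number of agents that $y$ would attract.

▶ **Definition 3.** *For an integer $q\geq1$, a set $X\subseteq\mathcal M$ is $q$-stable if, for every $y\in\mathcal M$,*
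$$y\in X\iff v(y\mid X)\ge q .$$

A pair of sites is *contested* if two agents order it differently. For sets of sites, $A\succ_i B$ means that $a\succ_i b$ for all $a\in A$ and $b\in B$. We write "rest" for the sites not otherwise listed in a ranking.

## 3 Structure of Cycle-Free Profiles

An induction on a tree can start at a leaf. In this section, we find a substitute for leaves in an arbitrary cycle-free profile.

▶ **Definition 4.** *A swap consists of disjoint sets $U,A,B\subseteq\mathcal M$, with $A,B\neq\emptyset$, and a set $\emptyset\ne H\subsetneq\mathcal N$, such that every agent in $H$ ranks $U\succ A\succ B\succ\text{rest}$, and every agent outside $H$ ranks $B\succ A$.*

*A square consists of disjoint sets $U,K\subseteq\mathcal M$, a partition of $K$ into at least two nonempty sets called modules, and a partition of $\mathcal N$ into nonempty sets $V_{\mathsf N},V_{\mathsf E},V_{\mathsf S},V_{\mathsf W}$, such that the following hold.*

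1. *The modules carry two linear orders, one from north to south and one from east to west. Every agent in $V_\delta$ ranks $Q\succ Q'$ whenever module $Q$ lies further in direction $\delta$ than module $Q'$.*
2. *Every agent outside $V_{\mathsf N}$ ranks $U\succ K\succ\text{rest}$.*

Agents may disagree within each of $U$, $A$, $B$, a module, or the rest.

▶ **Theorem 5.** *Every cycle-free profile with a contested pair has a swap or a square.*

For the remainder of the section, fix such a profile and one agent, called the *root*. The *label* $D(ab)$ of a pair is the set of agents who order it differently from the root. A pair with label $H$ is an *$H$-pair*. Two sets of agents *cross* if they intersect and neither contains the other.

▶ **Lemma 6.** *If two of the labels $D(ab),D(bc),D(ac)$ cross, then the third equals one of those two.*

Proof. Let the root rank $a\succ b\succ c$, and put $P=D(ab)$, $Q=D(bc)$ and $R=D(ac)$. Transitivity gives
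$$P\cap Q\subseteq R\subseteq P\cup Q. \tag{1}$$
Agents in $R\setminus Q$ rank $bca$, and agents in $R\setminus P$ rank $cab$. Together with the root they would form a Condorcet cycle, so $R\subseteq P$ or $R\subseteq Q$. Agents in $P\setminus R$, $Q\setminus R$ and $P\cap Q$ rank $bac$, $acb$ and $cba$, respectively, so one of these three sets is empty.

These conclusions are symmetric in $P$ and $Q$, so assume $R\subseteq P$. If $P\setminus R=\emptyset$, then $P=R$ and the claim holds. If $Q\setminus R=\emptyset$, then $Q\subseteq R\subseteq P$. If $P\cap Q=\emptyset$, then $Q$ is disjoint from the nested sets $R$ and $P$. In the last two cases, no labels cross. ◀

A *piece* is a pair $(K,H)$, where $H\ne\emptyset$ and $K$ is a connected component, with at least two sites, of the graph of $H$-pairs. An *$H$-block* is a connected component, possibly a single site, of the graph on $\mathcal M$ formed by the pairs whose labels cross $H$.

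▶ **Lemma 7.** *Let $(L,G)$ be a piece, let $z\notin L$, and let $H$ cross $G$. If $D(za)=H$ for some $a\in L$, then $D(za)=H$ for all $a\in L$.*

Proof. If $D(za)=H$ and $D(aa')=G$, then $D(za')\in\{G,H\}$ by Lemma 6. It cannot be $G$, because $z\notin L$. The claim follows because $L$ is connected by $G$-pairs. ◀

**Proof of Theorem 5.** Call a family $\mathcal P$ of pieces *closed* if, whenever it contains $(K,H)$, it also contains every piece $(L,G)$ such that $K\subseteq L$ and $G$ crosses $H$. Its *width* is the largest size of a label of one of its pieces. The family of all pieces is nonempty and closed. Choose a nonempty closed family $\mathcal P$ of minimum width.

**Claim.** *If $H$ is the label of a piece in $\mathcal P$, then the agents in $H$ rank each $H$-block consecutively, and they all order the $H$-blocks in the same way.*

Let $\mathcal P'$ consist of the pieces $(L,F)$ such that $F\subsetneq H$ and $L$ is not contained in an $H$-block. We check that $\mathcal P'$ is closed. Take $(L,F)\in\mathcal P'$ and a piece $(L',F')$ such that $L\subseteq L'$ and $F'$ crosses $F$. Then $F'$ meets $H$ and does not contain $H$. It does not cross $H$, since otherwise $L'$ would lie in an $H$-block. Hence $F'\subsetneq H$ and $(L',F')\in\mathcal P'$. By minimality of the width, $\mathcal P'$ is empty.

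Therefore, the label of a pair joining different $H$-blocks either contains $H$ or is disjoint from $H$. All agents in $H$ agree on such a pair. Now let $D(aa')$ cross $H$, and let $z$ lie in another block. If one agent in $H$ ranked $a\succ z\succ a'$, then all of them would, although they disagree on $aa'$. The same holds with $a$ and $a'$ exchanged. So $z$ lies on the same side of $a$ and $a'$, and by connectivity on the same side of their whole block. This proves the claim.

Choose $(K,H)\in\mathcal P$ with $|K|$ maximum.

**Case 1: $K$ meets at least two $H$-blocks.** Then some $H$-pair joins different blocks. Among all such pairs, choose $ab$ so that the blocks $A\ni a$ and $B\ni b$ are as close as possible in the order given by the claim. Say $A$ comes first. The agents preferring $a$ to $b$ are then exactly those in $H$.

Suppose that $z$ lies in a block between $A$ and $B$. Every agent in $H$ ranks $a\succ z\succ b$. Since $az$ is not an $H$-pair, some agent outside $H$ also prefers $a$ to $z$, and so ranks $b\succ a\succ z$. Likewise, some agent outside $H$ ranks $z\succ b\succ a$. This is a Condorcet cycle. Hence $A$ and $B$ are adjacent.

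If $D(aa')$ crosses $H$, then $D(a'b)\in\{H,D(aa')\}$ by Lemma 6. The second option would put $b$ in $A$, so $D(a'b)=H$. Repeating this argument within $A$ and within $B$ shows that all pairs between them are $H$-pairs. Taking $U$ to be the union of the blocks before $A$ gives a swap.

**Case 2: $K$ lies in one $H$-block.** We first observe the following.

> (∗) If $(K,G)\in\mathcal P$, then no pair with exactly one site in $K$ has a label crossing $G$.

Otherwise, Lemma 7 would give a piece whose site set strictly contains $K$ and whose label crosses $G$. That piece would belong to $\mathcal P$, contrary to the choice of $K$. In particular, $K$ is itself an $H$-block.

*Finding a second label.* Among the pieces $(L,G)$ with $L\subseteq K$ and $G$ crossing $H$, choose one with $|L|$ maximum. One exists because $K$ is an $H$-block with at least two sites. We show that $L=K$.

Suppose not. Since $K$ is connected by $H$-pairs, some $z\in K\setminus L$ forms an $H$-pair with a site of $L$, and hence with all of them by Lemma 7. Extend $L$ to a maximal set $L^*\subseteq K\setminus\{z\}$ that is connected by pairs with labels crossing $H$, and all of whose sites form $H$-pairs with $z$.

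Since $K$ is an $H$-block, there are $a\in L^*$ and $y\in K\setminus L^*$ such that $G'=D(ay)$ crosses $H$. Here $y\ne z$, as $D(az)=H$. Lemma 6 and the maximality of $L^*$ give $D(zy)=G'$. Thus $a,y,z$ lie in one piece $(L',G')$, with $L'\subseteq K$.

If $L^*\not\subseteq L'$, then connectivity gives $u\in L^*\setminus L'$ and $u'\in L^*\cap L'$ with $D(uu')$ crossing $H$. But $D(uz)=H$, so Lemma 7 applied to $(L',G')$ gives $D(uu')=H$, which is impossible. Hence $L'\supseteq L\cup\{z\}$, contradicting the choice of $L$.

So $(K,G)$ is a piece, and it belongs to $\mathcal P$ because $\mathcal P$ is closed. The set $K$ is connected by $H$-pairs, so (∗) shows that it is also a $G$-block. Apply the claim to $H$ and to $G$. Since $H\cap G\ne\emptyset$, there is a single set $U$ such that all agents in $H\cup G$ rank $U\succ K\succ\text{rest}$.

*Finding the modules.* Color each pair in $K$ with $H$, $G$ or "other", according to its label. By Lemma 6, no triangle has three colors. Gallai's theorem [9, 11] states that if a complete graph with at least two vertices is edge-colored with no three-colored triangle, then its vertices can be partitioned into at least two nonempty parts with at most two colors appearing between parts. Both $H$ and $G$ connect $K$, so they must be those colors. The graph of "other" pairs is therefore disconnected. Take its components as the modules.

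Let $aa'$ be an "other" pair and let $b$ lie in another module. The labels $D(ab)$ and $D(a'b)$ belong to $\{H,G\}$, and they are equal by Lemma 6. The root does not rank $b$ between $a$ and $a'$, because (1) would then give $D(aa')=D(ab)$. Hence every agent compares $a$ with $b$ in the same way as $a'$ with $b$. It follows that every agent orders the modules linearly.

Finally, put
$$V_{\mathsf N}=\mathcal N\setminus(H\cup G),\qquad V_{\mathsf E}=H\setminus G,\qquad V_{\mathsf S}=H\cap G,\qquad V_{\mathsf W}=G\setminus H.$$
These sets are nonempty, since the first contains the root and $H$ crosses $G$. Every pair between modules has label $H$ or $G$. So the agents within each set agree on the order of the modules, $V_{\mathsf S}$ reverses the order of $V_{\mathsf N}$, and $V_{\mathsf W}$ reverses that of $V_{\mathsf E}$. This is a square. ◀

## 4 Clustering in Cycle-Free Instances

We now prove the main result.

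▶ **Theorem 8.** *Every cycle-free profile on finitely many sites has a $q$-stable set for every integer $q\ge1$. Consequently, every cycle-free instance has a Droop-fair, and hence proportionally fair, $k$-clustering for every $1\le k\le m$.*

The idea is to remove disagreements one swap or square at a time. When we change an agent's ranking, a site may move above one that she really prefers. We must then keep that site from relying on her support if she will later be served elsewhere. For this purpose, we prove a slightly more general statement.

An *extended instance* is a cycle-free profile together with a set of *accepted* sites for each agent, subject to the following condition.

> **(M)** If $ab$ is contested, $a\succ_i b$, and $i$ accepts $b$, then $i$ accepts $a$.

Agent $i$ now supports $y$ if she accepts $y$ and prefers it to every site of $X\setminus\{y\}$. We define $v$ and $q$-stability accordingly. The original setting is the case where everyone accepts everything. We fix $q$ and simply say *stable*.

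Let $I[V,Z]$ be the restriction of an extended instance $I$ to agents $V$ and sites $Z$. It is again an extended instance. If some site is accepted by at least $q$ agents, then every stable set is nonempty.

Each reduction below turns $I$ into an instance $I'$ by making some contested pairs uncontested, without changing any comparison of another pair. All three pairs in a Condorcet cycle are contested, so $I'$ is cycle-free. We write $v'$ for support in $I'$.

### 4.1 Removing a Swap

Let $(U,A,B,H)$ be a swap. Call it *secure* if some site in $A$ is accepted by at least $q$ agents of $H$. Form $I'$ as follows.

- Agents in $H$ exchange the positions of $A$ and $B$, keeping the order within each.
- If the swap is secure, they also stop accepting all sites outside $U\cup A$.

Condition (M) is preserved, because $U\cup A$ is an initial segment of their old rankings and all pairs between $A$ and $B$ are now uncontested.

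▶ **Lemma 9.** *Let $X'$ be stable in $I'$. If the swap is secure, $X'\cap U=\emptyset$, and $X'\cap B\ne\emptyset$, then $X'\cup Y$ is stable in $I$ for every stable set $Y$ of $I[H,A]$. In all other cases, $X'$ is stable in $I$.*

Proof. Everyone ranks $B\succ A$ in $I'$, so $X'$ does not meet both $A$ and $B$. Agents outside $H$ are the same in both instances. We consider four cases.

- **$X'$ meets $U$.** In both instances, agents in $H$ support only sites in $U$, where nothing has changed. So all supports agree.

- **$X'$ misses $U$, and the swap is not secure.** The support of $y$ can differ only if $y\in A$ and $X'$ meets $B$, or $y\in B$ and $X'$ meets $A$. In either case $y\notin X'$. In the first, only agents in $H$ can support $y$, so $v(y\mid X')<q$. In the second, $v(y\mid X')\le v'(y\mid X')<q$.

- **$X'$ misses $U\cup B$, and the swap is secure.** Then $X'$ meets $A$, since otherwise a site in $A\setminus X'$ would have $q$ supporters in $I'$. Agents in $H$ therefore support no site outside $U\cup A$ in either instance. Their support within $U\cup A$ is unchanged. So all supports agree.

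- **$X'$ misses $U$ and meets $B$, and the swap is secure.** Then $Y\neq\emptyset$ and $X'\cap A=\emptyset$. Put $X=X'\cup Y$, and compare $X$ in $I$ with $X'$ in $I'$. Agents outside $H$ rank $X'\cap B$ above $A$, so they support the same sites in both, and none in $A$. Agents in $H$ support the same sites of $U$ in both, and no site outside $U\cup A$. Thus $v(y\mid X)=v'(y\mid X')$ for $y\notin A$. For $y\in A$, the support equals that under $Y$ in $I[H,A]$. Hence $X$ is stable. ◀

### 4.2 Removing a Square

Fix a square. We will make everyone order the modules from north to south, so that a stable set of $I'$ uses at most one module $Q$. We must decide in advance which further modules to open with $Q$.

For $\delta\in\{\mathsf E,\mathsf S,\mathsf W\}$ and $y\in K$, let $w_\delta(y)$ be the number of agents in $V_\delta$ who accept $y$. Pairs between modules are contested, so (M) gives
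$$w_\delta(y')\ge w_\delta(y)\quad\text{if the module of }y'\text{ lies further in direction }\delta\text{ than that of }y. \tag{2}$$
For $\Delta\subseteq\{\mathsf E,\mathsf S,\mathsf W\}$, put $w_\Delta=\sum_{\delta\in\Delta}w_\delta$. Say that $\Delta$ *funds* a module if $w_\Delta(y)\ge q$ for one of its sites $y$. For a set $\mathcal C$ of modules, define
$$\Delta(Q\mid\mathcal C)=\{\delta\in\{\mathsf E,\mathsf S,\mathsf W\}: Q\text{ is the furthest member of }\mathcal C\cup\{Q\}\text{ in direction }\delta\}.$$

Call $\delta$ *heavy* if $\{\delta\}$ funds some module. By (2), it then funds the furthest module in direction $\delta$. Let $\mathcal F$ be the set of these furthest modules, over all heavy directions. All compass comparisons below are strict.

Let $\mathcal E$ be the set of modules that are funded by $\{\mathsf E,\mathsf S\}$ and lie both south and east of every member of $\mathcal F$. Let $\mathcal E(Q)$ consist of the members of $\mathcal E$ that lie both south and east of $Q$. Define $\mathcal W$ and $\mathcal W(Q)$ in the same way, with west in place of east.

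We define the *completion* $\mathcal C(Q)$ as follows.

- If $\mathcal E(Q)\cup\mathcal W(Q)$ is empty, put $\mathcal C(Q)=\mathcal F\cup\{Q\}$.
- If its southernmost member lies in $\mathcal E(Q)$, say that *east wins at $Q$*. Among the members of $\mathcal E(Q)$ that lie south of every member of $\mathcal W(Q)$, let $Z_Q$ be the easternmost. Put $\mathcal C(Q)=\mathcal F\cup\{Q,Z_Q\}$.
- Otherwise *west wins at $Q$*, and we define $Z_Q$ and $\mathcal C(Q)$ symmetrically.

Write $\Delta_Q=\Delta(Q\mid\mathcal C(Q))$ for the directions that stay with $Q$ in its completion. Call $Q$ *strong* if $\Delta_Q$ funds it. Every member of $\mathcal F$ is strong.

▶ **Lemma 10.** *The completions have the following properties.*

1. *A module $Z\ne Q$ belongs to $\mathcal C(Q)$ if and only if $\Delta(Z\mid\mathcal C(Q))$ funds it.*
2. *If no module is strong, then $\Delta_Q=\{\mathsf E,\mathsf S,\mathsf W\}$ for every $Q$.*
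3. *Suppose that no strong module lies north of $Q$. Then $Q$ is the northernmost member of $\mathcal C(Q)$, and every site $y$ in a module $P$ north of $Q$ satisfies*
$$w_{\Delta(P\mid\mathcal C(Q))}(y)\le w_{\Delta_P}(y).$$

Proof. *Part 1.* Each member of $\mathcal F$ is funded by its heavy direction. The module $Z_Q$ is furthest in both of the directions used to fund it.

Conversely, suppose that $Z\notin\mathcal C(Q)$ is funded by $\Delta=\Delta(Z\mid\mathcal C(Q))$. Then $\Delta$ contains no heavy direction, so $|\Delta|\ge2$. It cannot contain both $\mathsf E$ and $\mathsf W$, since $Q\in\mathcal C(Q)$. By symmetry, assume $\Delta=\{\mathsf E,\mathsf S\}$. Then $Z\in\mathcal E(Q)$, so $Z_Q$ exists, and $Z$ lies south and east of it. If west wins at $Q$, this contradicts $Z_Q$ lying south of all of $\mathcal E(Q)$. If east wins, then $Z$ lies south of all of $\mathcal W(Q)$, which contradicts the choice of $Z_Q$ as easternmost.

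*Part 2.* If no module is strong, then $\mathcal F=\emptyset$. If $\mathcal E\cup\mathcal W$ were nonempty, its southernmost member $Z$ would have $\mathcal C(Z)=\{Z\}$ and would be strong. Hence $\mathcal C(Q)=\{Q\}$ for all $Q$.

*Part 3.* The members of $\mathcal F$ are strong, and $Z_Q$ lies south of $Q$ when it exists. This gives the first assertion.

For $P$ north of $Q$, the set $\Delta(P\mid\mathcal C(Q))$ is $\emptyset$, $\{\mathsf E\}$ or $\{\mathsf W\}$. Suppose that the inequality fails. By symmetry, we may assume that $P$ lies east of all of $\mathcal C(Q)$ and that
$$w_{\mathsf E}(y)>w_{\Delta_P}(y). \tag{3}$$
Then $\mathsf E\notin\Delta_P$. Since $P$ lies east of all of $\mathcal F$, east must win at $P$. Let $Z\in\mathcal E(P)$ be the southernmost member of $\mathcal E(P)\cup\mathcal W(P)$.

We claim that no member of $\mathcal W$ lies south of $Z$. Assume $\mathcal W\ne\emptyset$. As $\mathcal E$ is nonempty too, no direction is heavy. Thus $\mathcal F=\emptyset$ and $\Delta_P=\{\mathsf W\}$. For every site $y'$ in a module east of $P$, (2) and (3) give
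$$w_{\mathsf E}(y')\ge w_{\mathsf E}(y)>w_{\mathsf W}(y)\ge w_{\mathsf W}(y').$$
So every member of $\mathcal W$ east of $P$ also belongs to $\mathcal E$. A member of $\mathcal W$ south of $Z$ would therefore belong to $\mathcal E(P)\cup\mathcal W(P)$, contrary to the choice of $Z$. This proves the claim.

It follows that $\mathcal W(Z)=\emptyset$. Also $\mathcal E(Z)=\emptyset$, since its members would lie in $\mathcal E(P)$ and south of $Z$. Hence $\mathcal C(Z)=\mathcal F\cup\{Z\}$, and $Z$ is strong.

By assumption, $Z$ is not north of $Q$. It lies east of $P$, which lies east of $Q$, so $Z\in\mathcal E(Q)$. By the claim, it lies south of every member of $\mathcal W(Q)$. Thus east wins at $Q$, and $Z_Q$ equals $Z$ or lies east of it. This contradicts $P$ lying east of all of $\mathcal C(Q)$. ◀

Put $J=V_{\mathsf E}\cup V_{\mathsf S}\cup V_{\mathsf W}$, and form $I'$ as follows.

- Agents in $J$ reorder the modules from north to south, keeping the order within each.
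- Agents in $V_\delta\subseteq J$ stop accepting the sites of every module $Q$ with $\delta\notin\Delta_Q$.
- If a strong module exists, agents in $J$ also stop accepting all sites outside $U\cup K$.

To check (M), suppose that an agent stops accepting $a$. By Lemma 10(2), a strong module exists. If she ranks $a\succ b$ and this pair is still contested, then $b$ lies in the same module as $a$ or outside $U\cup K$. In both cases, she does not accept $b$ in $I'$.

Everyone agrees on the order of the modules in $I'$, so a stable set of $I'$ meets at most one module.

▶ **Lemma 11.** *Let $X'$ be stable in $I'$. If $X'$ meets $U$ or misses $K$, then it is stable in $I$. Otherwise, let $Q$ be the module that it meets. For each $Z\in\mathcal C(Q)\setminus\{Q\}$, let $Y_Z$ be a stable set of*
$$I_Z=I\Big[\textstyle\bigcup_{\delta\in\Delta(Z\mid\mathcal C(Q))}V_\delta,\;Z\Big].$$
*Then every $Y_Z$ is nonempty, and $X=X'\cup\bigcup_ZY_Z$ is stable in $I$.*

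Proof. If $X'$ meets $U$, agents in $J$ support only sites in $U$, so all supports agree. Assume from now on that $X'$ misses $U$. We use the following fact.

> (†) If a module $P$ lies north of every module that meets $X'$, then $J$ contributes exactly $w_{\Delta_P}(y)$ to $v'(y\mid X')$ for each $y\in P$. Since $X'$ is stable, $P$ is not strong.

If $X'$ misses $K$, then (†) shows that no module is strong. By Lemma 10(2), no acceptance set has changed. Reordering $K$ does not affect support under $X'$, so $X'$ is stable in $I$.

Now suppose that $X'$ meets $Q$. By (†), Lemma 10(3) applies to $Q$. By Lemma 10(1), each $Y_Z$ is nonempty, so $X$ meets exactly the modules of $\mathcal C(Q)$. We compare $X$ in $I$ with $X'$ in $I'$.

All added sites lie in modules south of $Q$. Hence agents in $V_{\mathsf N}$ support the same sites in both, and they support no site in a module south of $Q$. In $I$, an agent of $V_\delta\subseteq J$ supports a site $y$ of a module $P$ exactly when $\delta\in\Delta(P\mid\mathcal C(Q))$, she accepts $y$, and she prefers $y$ to all other sites of $X\cap P$. We now check each site $y$.

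- **$y\notin K$.** In both instances, agents in $J$ support the sites of $U$ that they accept, and no site outside $U\cup K$. So $v(y\mid X)=v'(y\mid X')$.
- **$y\in Q$.** The condition $\delta\in\Delta_Q$ is exactly the restriction imposed on acceptance in $I'$. So again $v(y\mid X)=v'(y\mid X')$.
- **$y\in Z$ for some $Z\in\mathcal C(Q)\setminus\{Q\}$.** Its support equals its support under $Y_Z$ in $I_Z$.
- **$y$ lies in a module south of $Q$ and outside $\mathcal C(Q)$.** Its support is less than $q$ by Lemma 10(1).
- **$y$ lies in a module north of $Q$.** Lemma 10(3) and (†) give $v(y\mid X)\le v'(y\mid X')<q$.

In every case, $y\in X$ if and only if $v(y\mid X)\ge q$. ◀

### 4.3 The Algorithm

**Algorithm 1** Stable$(I)$ for an extended instance $I$.

1. If no pair is contested, return $\{y\}$ for the highest-ranked site $y$ accepted by at least $q$ agents, or $\emptyset$ if there is none.
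2. Find a swap or a square, and form $I'$.
3. Set $X'\leftarrow$ Stable$(I')$.
4. Return the set given by Lemma 9 or Lemma 11, calling Stable on the restrictions that are needed.

**Proof of Theorem 8.** We show by induction on the number of contested pairs that Algorithm 1 returns a stable set. In line 1, all agents have the same ranking. The selected site has at least $q$ supporters, the sites above it have fewer, and the sites below it have none. If no site is selected, all sites have fewer than $q$ supporters.

Otherwise, line 2 succeeds by Theorem 5. The instance $I'$ and the restrictions used in line 4 have fewer contested pairs than $I$. Lemmas 9 and 11 complete the induction.

For the second assertion, take a consistent cycle-free profile, let everyone accept every site, and put $q=\lfloor n/(k+1)\rfloor+1$. The clusters of a $q$-stable set $X$ are disjoint, so $|X|\le n/q<k+1$. Extend $X$ arbitrarily to $k$ sites. If a group blocks the result using $y$, then $y\notin X$ and all its members support $y$ under $X$. The group therefore has size at most $q-1\le n/(k+1)$. ◀

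## 5 Necessity

An instance containing a Condorcet cycle may happen to have a fair clustering. However, the guarantee cannot survive changes in the population and in the available sites. A *subinstance* consists of a nonempty multiset of the agents and a nonempty subset of the sites.

The *double* of an instance consists of two copies joined by a long bridge. Fix an agent $o$ and a number $\Lambda$ larger than the diameter of $\mathcal N\cup\mathcal M$. The distance from $u$ in one copy to $u'$ in the other is $d(u,o)+\Lambda+d(o,u')$.

▶ **Theorem 12.** *For an instance without ties, the following are equivalent, where $k$ ranges up to the number of available sites.*

1. *The instance is cycle-free.*
2. *Every subinstance has a $q$-stable set for every $q$.*
3. *Every subinstance has a Droop-fair $k$-clustering for every $k$.*
4. *Every subinstance has a Droop-fair $1$-clustering.*
5. *Every subinstance of the double has a proportionally fair $k$-clustering for every $k$.*

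Proof. Subinstances of a cycle-free instance are cycle-free. So Theorem 8 and its proof give (1) ⇒ (2) ⇒ (3) ⇒ (4). In a subinstance consisting of a Condorcet cycle, every single center is blocked by two of the three agents. Hence (4) ⇒ (1).

In the double, each agent ranks her own copy first, and ranks the other copy as $o$ does. On three sites from one copy, no new ranking appears. On three sites split between the copies, the lone site is never in the middle, whereas in a Condorcet cycle every site is in the middle once. So the double of a cycle-free instance is cycle-free, which gives (1) ⇒ (5).

For (5) ⇒ (1), we use the two-copy argument of Chen et al. [2]. Keep only a Condorcet cycle in each copy, so that $n=6$, and let $k=3$. Some copy receives at most one center, and two of its agents block. ◀

With ties, the one-center case no longer determines the others.

▶ **Proposition 13.** *There is an instance with ties that has no Droop-fair $2$-clustering, although every subinstance has a Droop-fair $1$-clustering.*

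Proof. Take agents $i$ and sites $c_i$ for $i\in\mathbb Z_5$. Set $d(i,c_{i+1})=2$ and $d(i,c_i)=3$, and set all other distances between distinct points to $4$. This is a metric. Any two centers leave some $c_i$ and $c_{i+1}$ both closed. Agents $i-1$ and $i$ then block using $c_i$, and $2>5/3$.

In a subinstance, only copies of agents $j-1$ and $j$ can deviate to $c_j$. Call an available site $c_j$ *popular* if these copies form a strict majority. Only popular sites can attract a blocking majority. Any two majorities intersect, so the popular sites lie in some set $\{c_i,c_{i+1}\}$. If none is popular, open any site. If one is popular, open it. If both are popular, open $c_{i+1}$. Then only copies of $i-1$ prefer $c_i$, and they are a minority because $c_{i+1}$ is popular. ◀

## 6 Clustering in Trees and in $\mathbb R^t$

Cycle-freeness can be checked three sites at a time, which makes Theorem 8 easy to apply.

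▶ **Corollary 14.** *For finite $\mathcal M$, each of the following instances is cycle-free, and therefore has a Droop-fair $k$-clustering for every $1\le k\le m$.*

1. *The metric is induced by a tree with positive edge lengths, and agents and sites occupy arbitrary nodes.*
2. *The metric is $(\mathbb R^t,L^2)$, and no point in the convex hull of the agents is equidistant from three sites.*
3. *The metric is $(\mathbb R^2,L^1)$, the sites lie in $[-1,1]^2$, and both coordinates of every agent have absolute value at least $1$.*

Proof. *Part 1.* Break ties by one fixed order of the sites. Given three sites, let $p$ be the node common to the three paths between them. Let $a$ be the one closest to $p$, with the same tie-breaking. For any agent $i$, the path to at least one of the other two sites, say $b$, passes through $p$. Thus
$$d(i,a)\le d(i,p)+d(p,a)\le d(i,p)+d(p,b)=d(i,b).$$
If equality holds throughout, the tie is broken in favor of $a$. So no agent ranks $a$ last, whereas in a Condorcet cycle every site is last once.

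*Part 2.* Break ties arbitrarily. For sites $a,b,c$, the map
$$f(p)=\big(d(p,a)^2-d(p,b)^2,\;d(p,b)^2-d(p,c)^2,\;d(p,c)^2-d(p,a)^2\big)$$
is affine. Suppose that three agents rank $bca$, $cab$ and $abc$. In this order, their images are the rows of a matrix $T$ with zero row sums and nonpositive off-diagonal entries. For small $\varepsilon>0$, the matrix $\mathrm{Id}-\varepsilon T$ is stochastic. A stationary distribution $\lambda$ satisfies $\lambda T=0$. The corresponding convex combination of the three agents is equidistant from $a,b,c$, a contradiction.

*Part 3.* Depending on her quadrant, an agent ranks sites $y$ by $y_1+y_2$ or by $y_1-y_2$, in increasing or decreasing order. Break ties so that agents in one quadrant agree and opposite quadrants have reversed rankings. Among any three agents, two then have equal or reversed rankings. This does not happen in a Condorcet cycle. ◀

Part 1 answers the question of Micha and Shah [13] about restricted sites on trees. This case is also closely related to Demange's theorem [6], since tree distances induce intermediate preferences.

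Part 2 is sharp in the following sense. Fix $\mathcal M$ and an open convex region $\Omega\subseteq\mathbb R^t$. Droop-fair clusterings exist for all populations in $\Omega$, all nonempty subsets of $\mathcal M$ and all $k$ if and only if $\Omega$ contains no point equidistant from three sites. Indeed, three sites equidistant from a point are not collinear, so all six strict rankings of them occur near that point. We can therefore place a Condorcet cycle there.

Part 3 shows that squares occur geometrically. It can realize the rankings $abcd$, $bdac$, $cadb$ and $dcba$. Here every site is first once and last once, so the profile lies outside the single-peaked and single-crossing domains and their generalization in [14]. The pairs $ab$ and $bc$ are ordered in all four possible ways, so it is not intermediate on a tree either.

## 7 Computational Aspects

Algorithm 1 may make several recursive calls in one step. Nevertheless, its total number of calls is small.

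▶ **Theorem 15.** *Given a profile of strict rankings and a quota $q$, one can find either a Condorcet cycle or a $q$-stable set in time polynomial in $n$ and $m$. In particular, a Droop-fair $k$-clustering can be computed in polynomial time from a consistent cycle-free profile.*

Proof. Listing the rankings that occur on each triple finds a Condorcet cycle, if there is one, in $O(nm^3)$ time. Otherwise, run Algorithm 1.

There are at most $\binom m2$ pieces. The smallest closed family containing a given piece is found by graph search. Every nonempty closed family contains one of these families, so one of them has minimum width. The remaining choices in the proof of Theorem 5 require only comparing labels and computing connected components. The reductions and completions are explicit. Hence each call takes polynomial time, apart from recursion.

Group the calls into *chains*: a call in line 3 continues the current chain, and a call in line 4 starts a new one. Each chain contains at most $\binom m2+1$ calls. Line 4 makes calls only when $X'\ne\emptyset$. The sets they return are nonempty, pairwise disjoint, and disjoint from $X'$, and all of them become part of the output. By induction, a call returning $X$ involves at most $\max\{1,|X|\}$ chains. There are therefore $O(m^3)$ calls in total. ◀

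## 8 Discussion

For instances without ties, we determined exactly when fair clusterings are guaranteed across all subinstances. The condition that makes majority voting consistent for one center is sufficient for any number of centers. It also allows every center in the stable set to be justified by a full quota of its own agents.

The main remaining question concerns ties, which are common in unweighted graphs. Theorem 8 applies whenever a cycle-free tie-breaking exists, but our algorithm needs that tie-breaking as input, and Proposition 13 shows that ties create further obstructions. It would be valuable to classify them.

One could also give each site its own quota, to model different opening costs. The swap reduction extends to this setting, but our treatment of heavy directions in a square uses the common quota. Finally, we considered only each agent's nearest center. Whether the lexicographic core of Pierczyński and Skowron [14] is nonempty on every Condorcet domain is a natural next question.
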